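# The Limits of Testing Model Incompleteness in Entry Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether data can show that a game has multiple equilibria when the distribution of the unobservables and the selection mechanism are both unknown. The setting is a two-player entry game with strategic substitution, pure-strategy equilibrium, and one exogenous monotone payoff shifter per player. The null hypothesis contains every complete model of this kind. On a finite grid of shifters, or on an open rectangle with continuous choice probabilities, three shape restrictions exhaust its observable content. We then consider games whose entry thresholds are independent across players and have positive densities ordered by likelihood ratio. When the shifters have full support, we compute exactly the share of incomplete markets that no selection mechanism can conceal. With independent standard normal shocks and interaction effects $-b_1,-b_2$, this share is $[2\Phi(b_1/2)\Phi(b_2/2)-1]_+$. When the share is zero, no valid test has guaranteed power above its level. When it is positive, one test with finite-sample size control is consistent under every selection mechanism. For games with any number of players and coefficients common to all markets, we give a test with a root-$n$ power guarantee, under density bounds and shifter variation that exceeds the interaction effects.

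## 1 Introduction

Entry games are the standard example of an incomplete econometric model. Given observed shifters $Z$ and unobservables $U$, the theory requires only that

$$Y\in G(U|Z),$$

where $G$ is the set of equilibria. If $G$ is always a singleton, the model delivers a likelihood and unique counterfactual predictions. Otherwise it delivers bounds. A researcher would like the data to say which case applies.

Chen and Kaido (2022) raised this question and proposed a score test. In the entry game, their null hypothesis sets both interaction effects to zero and gives the shocks a parametric distribution. That is sufficient for completeness but far from necessary. As they observe, the equilibrium is unique as soon as one effect vanishes. The identity of the unaffected firm can also vary across markets (Lewbel, 2007). If each firm deters the other in some markets, but never in the same market, the data display two-way interaction although every market has one equilibrium. Evidence of interaction therefore does not establish incompleteness.

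This paper takes completeness itself as the null hypothesis. The nuisance parameter is the joint distribution of all unobservables, including the interaction effects. We maintain two players, strategic substitution, pure-strategy equilibrium, and monotone player-specific shifters that are independent of the unobservables. We obtain three results.

First, we characterize the choice probabilities of complete models, on finite grids and, for continuous probabilities, on open rectangles (Theorem 3.1). The conditions are sign restrictions on first and mixed differences.

Second, we determine how much incompleteness the selection mechanism can hide (Theorem 3.2). This is the main result. Let $\tau_j(z)$ be the probability that the rival's entry would reverse player $j$'s decision, and let $s(z)$ be the probability of a monopoly. Suppose that the shifters have full support. Suppose also that the true entry thresholds are independent across players and have positive densities ordered by likelihood ratio. Call a market incomplete if it has two equilibria at some value of the shifters. Then the smallest share of incomplete markets, among all models that can generate the same data as the true game, is

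$$\sup_z\,\{\tau_1(z)+\tau_2(z)-s(z)\}.$$

That the share is at least this large is an elementary Fréchet bound. The content of the theorem is that some selection mechanism prevents all other features of the data from improving on it.

Consider the probit game with independent shocks and equal interaction effects. It can mimic a complete model exactly when the effect is at most $2\Phi^{-1}(2^{-1/2})\approx1.09$ standard deviations. At that value, up to 17 percent of the markets at a given $z$ have two equilibria, yet no sample size guarantees their detection.

Third, we construct a test that attains this boundary (Theorem 3.3). Its size is controlled in finite samples. Under the conditions above, it is consistent against every game against which any valid test has a nontrivial power guarantee. Selection may be arbitrarily dependent across markets.

Section 4 shows what is gained by assuming that the interaction coefficients are the same in all markets. Arbitrarily weak feedback then becomes detectable, for any number of players, if the shock density is suitably bounded and the shifters vary by more than the interaction effects. For two-player entry games this variation is also necessary.

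### 1.1 Relation to the Literature

The coherency conditions of Heckman (1978), Gourieroux, Laffont and Monfort (1980) and Schmidt (1981) restrict a simultaneous discrete model so that it has a unique solution. Bresnahan and Reiss (1991) and Tamer (2003) showed how to proceed without them. Lewbel (2007) showed that a complete two-equation system with a binary endogenous variable is triangular, in a direction that may vary across observations. We study whether such structural conditions can be refuted.

We use the criteria of Kaido and Zhang (2019), who build on Huber and Strassen (1973). A test is judged by its smallest power over selection mechanisms. Following Epstein, Kaido and Seo (2016), selection is unrestricted across markets. Chen and Kaido (2022), Li and Henry (2022) and Kaido and Zhang (2025) develop tests of parameter restrictions in incomplete models. To our knowledge, the set of games that can be distinguished from all complete models has not been computed before, even within the probit family.

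De Paula and Tang (2012, 2020) test whether several equilibria are played in games of private information. Our hypothesis concerns the existence of several equilibria under complete information. For that setting, Kline and Tamer (2012) bound best responses, Dunker, Hoderlein, Kaido and Sherman (2018) identify distributions of random coefficients, and Lazzati, Quah and Shirai (2025) test equilibrium play with monotone best responses. The use of no-entry and duopoly probabilities, which do not depend on selection, is standard in this literature. The variation condition in Section 4 is a version of the compensating condition that Balat and Han (2019) use to bound treatment effects.

Mixtures of one-way systems also arise in the foundations of physics. Oreshkov, Costa and Brukner (2012) prove that every classical two-party process is a mixture of two causal orders. The splitting step in our proof of Theorem 3.1 is a version of their result. Branciard et al. (2016) list the restrictions on such mixtures with binary inputs and no monotonicity. The proof of Theorem 3.2 borrows from matrix scaling (Sinkhorn, 1967) and from the duality for couplings (Strassen, 1965). Its new step shows that the scaled coupling is compatible with the equilibria of the true game.

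## 2 Set-up

Two players choose $Y_j\in\{0,1\}$. We write the outcomes as $00,10,01,11$. The shifters $Z=(Z_1,Z_2)$ take values in $\mathcal Z=\mathcal Z_1\times\mathcal Z_2$, where each $\mathcal Z_j\subseteq\mathbb R$ is a finite set or an interval. Other covariates are held fixed. Inequalities between vectors, weak or strict, hold in each coordinate.

A market's *type* is $U=(A,B)$, with $A,B\in[-\infty,\infty]^2$ and $A\le B$. If the rival stays out, player $j$ enters exactly when $z_j\ge A_j$. If the rival enters, player $j$ enters exactly when $z_j\ge B_j$. The type is independent of $Z$. A *model* is any distribution $F$ of types.

Define

$$T^{00}=A,\qquad T^{10}=(A_1,B_2),\qquad T^{01}=(B_1,A_2),\qquad T^{11}=B,$$

$$O_y(z)=\{t:\ t_j\le z_j\text{ if }y_j=1,\ \ t_j>z_j\text{ if }y_j=0\}.$$

The set of pure-strategy equilibria is $G(U|z)=\{y:T^y\in O_y(z)\}$.

Call player $j$ *responsive* at $z$ if $A_j\le z_j<B_j$. When both players are responsive, $G=\{10,01\}$. Otherwise one player has a dominant action and $G$ is a singleton. The share of incomplete markets is

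$$\pi(F)=F(A\le z<B\text{ for some }z\in\mathcal Z),$$

and $F$ is *complete* if $\pi(F)=0$. When $\mathcal Z=\mathbb R^2$, we have $\pi(F)=F(A<B)$.

For $y\in\{10,01\}$, let

$$\overline q_F(y|z)=F(T^y\in O_y(z)),\qquad \underline q_F(y|z)=\overline q_F(y|z)-F(A\le z<B).$$

The set $\mathfrak q_F$ collects the choice probabilities that $F$ generates under some selection mechanism. It consists of the conditional distributions $q$ with

$$q(00|z)=F(A>z),\qquad q(11|z)=F(B\le z),\qquad \underline q_F(10|z)\le q(10|z)\le\overline q_F(10|z).\tag{2.1}$$

The monopoly probability does not depend on selection. It satisfies

$$s_F(z)=\underline q_F(10|z)+\overline q_F(01|z)=\overline q_F(10|z)+\underline q_F(01|z).\tag{2.2}$$

### 2.1 Motivating Examples

**Example 1 (Linear game).** Let the gain from entry be $z_j-b_jy_{-j}+\varepsilon_j$, with $b_j\ge0$. Then $A=-\varepsilon$ and $B=b-\varepsilon$. This is the game of Chen and Kaido (2022), with $z_j$ equal to player $j$'s covariate index. We call it the *probit game* when the shocks are jointly normal with zero means, unit variances and correlation $\rho\in(-1,1)$. Their specification has $\rho=0$. If $b>0$ and $\mathcal Z=\mathbb R^2$, then $\pi(F)=1$.

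**Example 2 (Market-specific leaders).** Let $(b_1,b_2)$ be random and arbitrarily dependent on $\varepsilon$, with $b_1b_2=0$ almost surely. The model is complete, although both average interaction effects can be large.

## 3 Testing Completeness

We observe $(Y_i,Z_i)$ for $i=1,\dots,n$ and condition on the shifters. The types $U_i$ are i.i.d. from $F$. The outcomes $Y_i\in G(U_i|Z_i)$ are selected by a possibly random rule that may depend on the types and shifters of all markets. Let $\mathcal P_F^n$ be the resulting set of laws. We test

$$H_0:\pi(F)=0\qquad\text{against}\qquad H_1:\pi(F)>0.$$

A test has level $\alpha$ if it rejects with probability at most $\alpha$ under every complete model. Its *power guarantee* against $F$ is its smallest rejection probability over $\mathcal P_F^n$. Proofs are in Appendix A.

### 3.1 Observable Content of the Null Hypothesis

Consider the following restrictions on a conditional distribution $q$.

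- **(C1)** $q(y|z)$ is nondecreasing in $z_j$ if $y_j=1$, and nonincreasing in $z_j$ if $y_j=0$.
- **(C2)** For all $y$ and all $z\le z'$ in $\mathcal Z$,
$$(-1)^{y_1+y_2}\big[q(y|z')-q(y|z_1,z_2')-q(y|z_1',z_2)+q(y|z)\big]\ge0.$$
- **(C3)** Each player's entry probability is nonincreasing in the rival's shifter.

**Theorem 3.1.** *Suppose that $\mathcal Z$ is finite, or that $\mathcal Z$ is an open rectangle and $q$ is continuous. Then $q\in\mathfrak q_F$ for some complete $F$ if and only if (C1)–(C3) hold.*

Simple selection rules reveal incompleteness through (C2). Take the probit game on $\mathbb R^2$ with $\rho=0$ and $b>0$, and select $10$ with a constant probability $\eta$. Let $\mu_j$ and $\nu_j$ be the densities of $A_j$ and $B_j$, and let $r_j=\nu_j/\mu_j$. Then

$$-\frac{\partial^2q(01|z)}{\partial z_1\partial z_2}=\mu_1\mu_2\big[r_1+\eta(1-r_1)(1-r_2)\big].$$

If $\eta>0$, this is negative where $r_1<1$ and $r_2$ is large enough. If $\eta<1$, the corresponding expression for $q(10|z)$ is negative somewhere. Every constant rule thus violates (C2). A power guarantee, however, must cover all rules.

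### 3.2 Least Favorable Selection

Define the *unconcealable incompleteness* of $F$ by

$$\pi^*(F)=\inf\{\pi(F'):\ \mathfrak q_{F'}\cap\mathfrak q_F\ne\varnothing\}.$$

The infimum is over all models $F'$. It is the largest lower bound on the share of incomplete markets that the population data certify regardless of selection.

The Fréchet inequality gives

$$F(A\le z<B)\ \ge\ \Gamma_F(z):=F(A\le z)+F(B>z)-1.\tag{3.1}$$

By inclusion–exclusion,

$$\Gamma_F(z)=\sum_{j=1}^2\big[F(A_j\le z_j)+F(B_j>z_j)\big]+F(A>z)+F(B\le z)-3.\tag{3.2}$$

Equivalently, $\Gamma_F=\tau_1+\tau_2-s_F$, where $\tau_j(z)=F(A_j\le z_j<B_j)$. Let

$$\kappa(F)=\sup_{z\in\mathbb R^2}\Gamma_F(z).$$

When the thresholds are finite, $\Gamma_F(t,t)\to0$ as $t\to\infty$, so $\kappa(F)\ge0$.

**Assumption 1.** *Under $F$, (i) $(A_1,B_1)$ and $(A_2,B_2)$ are independent; (ii) $A_j$ and $B_j$ have positive densities $\mu_j$ and $\nu_j$ on $\mathbb R$, and $\nu_j/\mu_j$ is nondecreasing.*

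Example 1 satisfies this assumption whenever the shocks are independent with positive log-concave densities. The assumption restricts only the true game. It places no restriction on the competing models $F'$.

**Theorem 3.2.** *Let $\mathcal Z=\mathbb R^2$.*

*(i) If the thresholds are finite under $F$, then $\pi^*(F)\ge\kappa(F)$.*

*(ii) If $F$ satisfies Assumption 1, there are a model $F'$ and a continuous $q\in\mathfrak q_F\cap\mathfrak q_{F'}$ with $\pi(F')=\kappa(F)$. Hence*

$$\pi^*(F)=\kappa(F).$$

*In particular, some selection mechanism makes such an $F$ observationally equivalent to a complete model if and only if $\tau_1(z)+\tau_2(z)\le s_F(z)$ for all $z$.*

To see what part (ii) requires, note that the data determine the laws of $A$ and $B$ but not their coupling. A complete type moves from $A$ to $B$ along a horizontal or vertical line. We therefore seek a coupling that moves as much mass as possible in this way. This transport problem has side constraints. At every $z$, the implied division of monopolies between the two players must be attainable from the equilibria of the true game. We construct the coupling by a scaling procedure, and we use its monotonicity and positive dependence to verify all of these constraints together.

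Restricting $q$ to a smaller support preserves the observational equivalence. Under Assumption 1, therefore, $\pi^*(F)\le\kappa(F)$ on every support.

### 3.3 Probit and Logit Games

Let $\Phi_\rho$ be the standard bivariate normal distribution function and $\Lambda$ the logistic distribution function.

**Corollary 3.1.** *Consider Example 1 with $\mathcal Z=\mathbb R^2$.*

*(i) With independent standard normal shocks,*

$$\pi^*(F)=\big[2\Phi(b_1/2)\Phi(b_2/2)-1\big]_+ .$$

*With independent standard logistic shocks, the same formula holds with $\Lambda$ in place of $\Phi$.*

*(ii) In the probit game with correlation $\rho$, put $\sigma=\sqrt{1-|\rho|}$. Then*

$$\big[2\Phi_\rho(b/2)-1\big]_+=\kappa(F)\le\pi^*(F)\le\Big[2\Phi\Big(\frac{b_1}{2\sigma}\Big)\Phi\Big(\frac{b_2}{2\sigma}\Big)-1\Big]_+ .$$

*(iii) In the probit game with $b_1=b_2=\bar b$ and $\rho\ge0$, some selection mimics a complete model if $\bar b\le2\Phi^{-1}(2^{-1/2})\sqrt{1-\rho}$. If $\bar b>E|\varepsilon_1-\varepsilon_2|$, then $\kappa(F)>0$ and no selection does.*

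The two cutoffs in (iii) are approximately $1.090\sqrt{1-\rho}$ and $1.128\sqrt{1-\rho}$. They locate the boundary within four percent for every nonnegative correlation. At the boundary with $\rho=0$, the probability of two equilibria at $z=b/2$ is $(\sqrt2-1)^2\approx0.17$.

### 3.4 A Test That Attains the Boundary

Fix $z\in\mathcal Z$. Using only the shifters, choose six disjoint nonempty groups of markets $\mathcal I_1,\dots,\mathcal I_6$ that satisfy the second column below, where $j=1,2$.

| Group $g$ | Admissible shifters | Recorded event | Implied event $E_g$ |
|---|---|---|---|
| $j$ | $Z_{ij}\le z_j$ | $Y_{ij}=1$ | $A_j\le z_j$ |
| $2+j$ | $Z_{ij}\ge z_j$ | $Y_{ij}=0$ | $B_j>z_j$ |
| $5$ | $Z_i\ge z$ | $Y_i=00$ | $A>z$ |
| $6$ | $Z_i\le z$ | $Y_i=11$ | $B\le z$ |

Let $\hat p_g$ be the frequency of the recorded event in group $g$, and let $v=\sum_g1/|\mathcal I_g|$. Define

$$\hat\pi(\alpha)=\sum_{g=1}^6\hat p_g-3-\sqrt{v\ln(1/\alpha)/2}.$$

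The *basic test* rejects when $\hat\pi(\alpha)>0$. It requires no estimate of a nuisance parameter.

When $\mathcal Z=\mathbb R^2$, we can avoid choosing $z$. Enumerate all tuples $(z,C_1,\dots,C_6)$ in which $z$ is rational and the $C_g$ are disjoint nonempty open rational rectangles inside the admissible regions. For the $k$th tuple, run the basic test at level $2^{-k}\alpha$ with $\mathcal I_g=\{i:Z_i\in C_g\}$, skipping it if a group is empty. The *combined test* rejects if any of these tests does.

**Theorem 3.3.**

*(i) For every $F$ and $P\in\mathcal P_F^n$,*

$$P\big(\hat\pi(\alpha)\le F(A\le z<B)\big)\ge1-\alpha.$$

*The basic and combined tests therefore have level $\alpha$ for every $n$.*

*(ii) Suppose that the shifters are i.i.d. with support $\mathbb R^2$, that each threshold is finite and atomless under $F$, and that $\kappa(F)>0$. Then the power guarantee of the combined test tends to one for almost every sequence of shifters.*

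*(iii) Suppose that $F$ satisfies Assumption 1 and $\kappa(F)=0$. Then every level-$\alpha$ test has power guarantee at most $\alpha$, for every $n$ and every choice of shifters.*

Part (i) also gives a lower confidence bound on the probability of multiple equilibria, valid under both hypotheses. The next result gives the order of the sample size needed near the boundary.

**Proposition 3.1.** *Let $\mathcal Z=\mathbb R^2$, and let $b^*$ satisfy $\Phi(b_1^*/2)\Phi(b_2^*/2)=1/2$. For $d\in(0,1]$, let $F_d$ be the probit game with $\rho=0$ and $b=(1+d)b^*$. Then $\kappa(F_d)/d$ is bounded above and away from zero. For any shifters, every level-$\alpha$ test has power guarantee at most $\alpha+d\sqrt n$ against $F_d$. If $n$ is a multiple of six and exceeds $288\ln(1/\alpha)/\kappa(F_d)^2$, there are shifters for which the basic test has power guarantee at least $1-\alpha$.*

## 4 Games with Common Coefficients

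The complete models above may have different leaders in different markets. We now rule this out and allow $J\ge2$ players. Player $j$'s best response is to enter exactly when

$$z_j+\sum_{k\ne j}\beta_{jk}y_k+\varepsilon_j\ge0.$$

The coefficients are constants of either sign. The vector $\varepsilon$ is independent of $Z$, is i.i.d. across markets, and has an unknown joint distribution.

Form a graph with an arrow $k\to j$ whenever $\beta_{jk}\ne0$. If it is acyclic, the equilibrium is found recursively and is unique. Suppose instead that it has a cycle and that $\varepsilon$ has a positive density. Take a shortest cycle, which has no chords. With positive probability, staying out is dominant off this cycle and each player on it responds to the predecessor. The game then has either no pure equilibrium or two. Completeness is thus the classical coherency condition that the graph be acyclic, and we take this as the null hypothesis.

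To cover nonexistence, let $\mathcal R(z)=\prod_j\mathcal R_j(z)$ be the set of profiles that survive iterated deletion of actions that are best responses to no surviving pure profile. This set is nonempty and contains all pure equilibria. We allow any selection from it, with any dependence across markets.

Suppose that we observe $n$ markets at each corner $z\in\prod_j\{l_j,h_j\}$, where $l_j<h_j$. Let

$$\omega=\max_z\Pr(|\mathcal R(z)|>1).$$

At each corner, $\omega$ bounds the probability that a unique pure equilibrium fails to exist.

Let $\hat p_j(z)$ be player $j$'s entry frequency, and set

$$c_n(\alpha)=\sqrt{2\ln(J2^{J+1}/\alpha)/n}.$$

For $k\ne j$, draw an arrow $k\to j$ if $|\hat p_j(z)-\hat p_j(z')|>c_n(\alpha)$ for two corners that differ only in coordinate $k$. Reject if the drawn arrows contain a cycle.

**Assumption 2.** *For positive constants $\eta,\underline f,\overline f$: (i) $h_j-l_j\ge\eta+\sum_{k\ne j}|\beta_{jk}|$ for every $j$; (ii) $\varepsilon$ has a density that is at least $\underline f$ on $\prod_j[l_j-2h_j,\,h_j-2l_j]$, and its marginal densities are at most $\overline f$.*

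**Theorem 4.1.**

*(i) If the graph of $\beta$ is acyclic, the test rejects with probability at most $\alpha$, for every distribution of $\varepsilon$.*

*(ii) Under Assumption 2 there is a constant $C=C(J,\eta,\underline f,\overline f)$ such that, for every $\alpha'\in(0,\alpha]$, the power guarantee is at least $1-\alpha'$ whenever $\omega>Cc_n(\alpha')$.*

*(iii) Let $J=2$ and $\beta_{12},\beta_{21}<0$. Suppose that, for some $j$, all values of $Z_j$ lie in an interval of length at most $|\beta_{j,3-j}|$. Then, for every distribution of $\varepsilon$, any test with property (i) has power guarantee at most $\alpha$. This holds even if selection is confined to pure equilibria.*

The rate in (ii) cannot be improved in general. Take two players with independent normal shocks, $\beta_{21}=-1$ and $\beta_{12}=-t$. Then $\omega$ is of order $t$. The outcome probabilities are within $O(t)$ of their positive values at $t=0$. Under independent selection, the Kullback–Leibler divergence from that complete model is therefore $O(nt^2)$.

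## 5 Concluding Remarks

Completeness of a two-player entry game is refutable without restrictions on the distribution of types. Under Assumption 1 and full support, a single family of inequalities decides whether refutation is guaranteed, and its largest violation equals the incompleteness that cannot be concealed.

Three questions remain open. For correlated probit games, we have bounds on $\pi^*$ but not its exact value. For bounded shifters, we characterize the null hypothesis but do not compute $\pi^*$. For more than two players, our results require common coefficients.

## Appendix A. Lemmas and Proofs

For a finite measure $m$, write $|m|$ for its mass and $\bar m=m/|m|$. We use one standard fact repeatedly. If two measures on the line have equal mass and the second stochastically dominates the first, their quantile coupling places the second variable weakly above the first.

### A.1 Proof of Theorem 3.1

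*Necessity.* Under a complete model, almost every type has a unique outcome $Y(z)$ at every $z\in\mathcal Z$. The function $1\{Y(z)=y\}=1\{T^y\in O_y(z)\}$ is a product of a monotone indicator in $z_1$ and a monotone indicator in $z_2$. It therefore satisfies (C1) and (C2).

Because $\mathcal Z$ is a product, one player, say player 1, is never responsive. Then $Y_1$ is a nondecreasing function of $z_1$ alone, and the best response $Y_2$ is nonincreasing in $z_1$. Integrating over types gives (C1)–(C3).

*Sufficiency.* Suppose first that $\mathcal Z$ is finite.

**Step 1: Adding infinite shifters.** Let $l$ and $h$ be the extreme points of $\mathcal Z_1$. At $z_1=-\infty$, set $Y_1=0$ and give $Y_2$ its distribution at $(l,z_2)$. At $z_1=+\infty$, set $Y_1=1$ and give $Y_2$ its distribution at $(h,z_2)$.

Between $-\infty$ and $l$, both $q(0y_2|\cdot)$ and $q(1y_2|\cdot)$ change by the amount $q(1y_2|l,z_2)$, in the directions required by (C1). Between $h$ and $+\infty$, the amount is $q(0y_2|h,z_2)$. By (C1), these amounts are nondecreasing in $z_2$ if $y_2=1$ and nonincreasing if $y_2=0$. This is (C2) for the new rectangles. Condition (C1) in $z_2$ and condition (C3) are inherited directly.

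Extend the second coordinate in the same way. We obtain a $q$ that satisfies (C1)–(C3) on the enlarged grid, with $Y_j=0$ at $z_j=-\infty$ and $Y_j=1$ at $z_j=+\infty$.

**Step 2: Threshold distributions.** Let $\mathcal T=\prod_j(\mathcal Z_j\cup\{+\infty\})$. For $t\in\mathcal T$, let $m_y(t)\ge0$ be the left side of (C2) for the grid cell with upper right corner $t$. The function $q(y|\cdot)$ vanishes whenever an infinite shifter forces an action different from $y_j$. Summing over cells therefore gives

$$q(y|z)=m_y(O_y(z))$$

on the enlarged grid. In particular, each $m_y$ is a probability measure.

Since $\sum_yq(y|z)=1$, we have $m_{00}+m_{11}=m_{10}+m_{01}$. Setting $z_2=-\infty$ shows that $m_{00}$ and $m_{10}$ have the same first marginal. Setting $z_1=-\infty$ shows that $m_{00}$ and $m_{01}$ have the same second marginal.

**Step 3: Splitting.** Let $w=m_{10}/(m_{00}+m_{11})\in[0,1]$, with $0/0=0$. Put

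$$\mu_H=wm_{00},\qquad\mu_V=(1-w)m_{00},\qquad\nu_V=wm_{11},\qquad\nu_H=(1-w)m_{11}.$$

Then $m_{10}=\mu_H+\nu_V$ and $m_{01}=\mu_V+\nu_H$. By Step 2, $\mu_V$ and $\nu_V$ share their first marginal, and $\mu_H$ and $\nu_H$ share their second marginal. Moreover,

$$q(00|z)+q(01|z)=m_{00}(t_1>z_1)+(\nu_H-\mu_H)(t_1>z_1,\ t_2\le z_2).$$

By (C3), this is nondecreasing in $z_2$. Hence $\nu_H$ stochastically dominates $\mu_H$ on each horizontal line. Coupling them line by line gives a measure $F_H$ with $A\sim\mu_H$, $B\sim\nu_H$, $A_1\le B_1$ and $A_2=B_2$. Symmetrically, there is a coupling $F_V$ of $\mu_V$ and $\nu_V$ with $A_1=B_1$ and $A_2\le B_2$.

The model $F=F_H+F_V$ is complete, with $A\sim m_{00}$ and $B\sim m_{11}$. We have $T^{10}=A$ under $F_H$ and $T^{10}=B$ under $F_V$. Thus $T^{10}\sim\mu_H+\nu_V=m_{10}$, and likewise $T^{01}\sim m_{01}$. So $F$ generates $q$.

**Step 4: Open rectangles.** Take increasing finite grids whose union is dense in $\mathcal Z$, and let $F_k$ be the corresponding models. All are supported on the compact set

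$$\{A\le B,\ \text{and }A_1=B_1\text{ or }A_2=B_2\}\subseteq[-\infty,\infty]^4 .$$

A subsequence converges weakly to a complete model $F$.

Given $y$ and $z$, choose grid points $z'$ and $z''$ near $z$ such that $\operatorname{cl}O_y(z')\subseteq O_y(z)\subseteq\operatorname{int}O_y(z'')$. The portmanteau theorem gives

$$q(y|z')\le F(T^y\in O_y(z))\le q(y|z'').$$

Let $z',z''\to z$ and use the continuity of $q$. ∎

### A.2 Least Favorable Selection

The following finite version is the core of the argument.

**Lemma A.1.** *For $j=1,2$, let $\mu_j$ and $\nu_j$ be strictly positive probability vectors on a finite set $\mathcal T_j\subset(-\infty,\infty]$, with $r_j=\nu_j/\mu_j$ nondecreasing. Put $\mu=\mu_1\otimes\mu_2$, $\nu=\nu_1\otimes\nu_2$ and*

$$\kappa=\max_{z\in[-\infty,\infty]^2}\{\mu(t\le z)+\nu(t>z)-1\}.$$

*There is a model $F'$ with $A\sim\mu$, $B\sim\nu$ and $F'(A<B)\le\kappa$ such that, for all $z\in\mathbb R^2$,*

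$$\underline q_{F'}(10|z)\le\mu_1(t_1\le z_1)\,\nu_2(t_2>z_2),\qquad\underline q_{F'}(01|z)\le\nu_1(t_1>z_1)\,\mu_2(t_2\le z_2).\tag{A.1}$$

*Proof.*

**Step 1: Scaling.** Fix $\gamma\in(0,1)$. For positive functions $\varphi$ on $\mathcal T_1$ and $\psi$ on $\mathcal T_2$, let

$$D(t)=\varphi(t_1)+\psi(t_2)+\gamma,\qquad D'(t)=\varphi(t_1)^{-1}+\psi(t_2)^{-1}+\gamma.$$

Choose $(\varphi,\psi)$ to minimize

$$\sum_t\mu(t)\ln D(t)+\sum_t\nu(t)\ln D'(t).$$

Every logarithm is at least $\ln\gamma$, and the objective diverges if any value of $\varphi$ or $\psi$ tends to zero or infinity. A minimizer therefore exists.

Split $\mu$ and $\nu$ into three strictly positive measures each:

$$\mu_V=\frac{\varphi}{D}\,\mu,\qquad\mu_H=\frac{\psi}{D}\,\mu,\qquad\mu_I=\frac{\gamma}{D}\,\mu,$$

$$\nu_V=\frac{\varphi^{-1}}{D'}\,\nu,\qquad\nu_H=\frac{\psi^{-1}}{D'}\,\nu,\qquad\nu_I=\frac{\gamma}{D'}\,\nu.$$

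The first-order conditions in $\ln\varphi$ say that $\mu_V$ and $\nu_V$ have the same first marginal. Those in $\ln\psi$ say that $\mu_H$ and $\nu_H$ have the same second marginal. It follows that $|\mu_I|=|\nu_I|$.

The first set of conditions can be written as $g(\varphi(t_1))=r_1(t_1)$, where

$$g(x)=\sum_{t_2}\frac{\mu_2(t_2)\,x}{x+\psi(t_2)+\gamma}\Bigg/\sum_{t_2}\frac{\nu_2(t_2)\,x^{-1}}{x^{-1}+\psi(t_2)^{-1}+\gamma}.$$

The numerator is strictly increasing in $x$, and the denominator is strictly decreasing. Since $r_1$ is nondecreasing, so is $\varphi$. By symmetry, $\psi$ is nondecreasing. Hence $D$ is nondecreasing and $D'$ is nonincreasing in each coordinate.

**Step 2: A coupling.** The ratio $\nu_H/\mu_H=r_1r_2\psi^{-2}D/D'$ is nondecreasing in $t_1$, and the two measures have equal mass on each horizontal line. Thus $\nu_H$ stochastically dominates $\mu_H$ on each such line. There is therefore a coupling $F_H$ of $\mu_H$ and $\nu_H$ with $A_1\le B_1$ and $A_2=B_2$. Symmetrically, there is a coupling $F_V$ of $\mu_V$ and $\nu_V$ with $A_1=B_1$ and $A_2\le B_2$.

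Couple the remaining parts independently, by $F_I=|\mu_I|\,\bar\mu_I\otimes\bar\nu_I$, and set

$$F_\gamma=F_H+F_V+F_I.$$

This is a coupling of $\mu$ and $\nu$. The part $F_I$ need not satisfy $A\le B$, but the violation will vanish as $\gamma\to0$.

**Step 3: The mass of $F_I$.** Let $K=|\mathcal T_1|+|\mathcal T_2|$ and $\delta=\gamma^{2/(K+1)}$. The $K+1$ intervals $(\gamma\delta^{-i},\gamma\delta^{-i-1})$, for $i=0,\dots,K$, are disjoint. One of them, say $(\lambda,\lambda/\delta)$, contains no value of $\varphi$ or $\psi$. Note that $\gamma\le\lambda\le\delta/\gamma$.

Let $L_1=\{\varphi\le\lambda\}$ and $L_2=\{\psi\le\lambda\}$, with complements $R_1$ and $R_2$. Put $L=L_1\times L_2$ and $R=R_1\times R_2$. By monotonicity, each $L_j$ is an initial segment, possibly empty or full. Hence $\mu(L)+\nu(R)\le1+\kappa$.

The choice of $\lambda$ gives four bounds.

- On $L_1\times R_2$, both $\mu_V/\mu$ and $\nu_H/\nu$ are at most $\varphi/\psi\le\delta$.
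- On $R_1\times L_2$, both $\mu_H/\mu$ and $\nu_V/\nu$ are at most $\psi/\varphi\le\delta$.
- Outside $L$, we have $D\ge\lambda/\delta\ge\gamma/\delta$, so $\mu_I/\mu\le\delta$.
- Outside $R$, we have $D'\ge1/\lambda\ge\gamma/\delta$, so $\nu_I/\nu\le\delta$.

Since $\mu_V$ and $\nu_V$ share their first marginal,

$$\mu_V(L)+\nu_V(R)\ge\mu_V(L_1\times\mathcal T_2)+\nu_V(R_1\times\mathcal T_2)-2\delta=|\mu_V|-2\delta.$$

In the same way, $\mu_H(L)+\nu_H(R)\ge|\mu_H|-2\delta$. The last two bounds give $\mu_I(L)+\nu_I(R)\ge2|\mu_I|-2\delta$.

Adding the three inequalities yields $1+\kappa\ge1+|\mu_I|-6\delta$. Also, $A\in L$ and $B\in R$ imply $A<B$. Therefore

$$F_\gamma(A<B)\le|\mu_I|\le\kappa+6\delta,\qquad F_\gamma(A\not\le B)\le2\delta.\tag{A.2}$$

**Step 4: Dependence and marginals of the six measures.** Fix $z\in\mathbb R^2$. Let $W=\{t_1\le z_1\}$ and $N=\{t_2>z_2\}$, and put $a=\mu(W)$ and $c=\nu(N)$.

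For $t\le t'$,

$$D(t_1,t_2')D(t_1',t_2)-D(t)D(t')=\big(\varphi(t_1')-\varphi(t_1)\big)\big(\psi(t_2')-\psi(t_2)\big)\ge0.$$

The same inequality holds for $D'$. Each of the six measures $m$ is a function of $t_1$, times a function of $t_2$, divided by $D$ or $D'$. Hence $m(t)m(t')\ge m(t_1,t_2')m(t_1',t_2)$. Summing over $t\le z<t'$ gives positive quadrant dependence, as in Lehmann (1966):

$$\operatorname{Cov}_{\bar m}(1_W,1_N)\le0.\tag{A.3}$$

Next, suppose that a product measure is reweighted by a function that is nondecreasing in $t_j$. Its $j$th marginal is then reweighted by a nondecreasing function, and so becomes stochastically larger. A nonincreasing weight makes it smaller. Apply this to the six weights of Step 1, and use the equalities of marginals:

$$\bar\mu_H(W)\ge a,\qquad\bar\mu_H(N)=\bar\nu_H(N)\le c,\tag{A.4}$$

$$\bar\nu_V(W)=\bar\mu_V(W)\le a,\qquad\bar\nu_V(N)\ge c,\tag{A.5}$$

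$$a':=\bar\mu_I(W)\ge a,\qquad c':=\bar\nu_I(N)\ge c.\tag{A.6}$$

Because $\nu_j$ stochastically dominates $\mu_j$, we also have

$$\bar\mu_I(N^c)\ge\mu(N^c)\ge1-c,\qquad\bar\nu_I(W^c)\ge\nu(W^c)\ge1-a.\tag{A.7}$$

**Step 5: The selection constraints.** Define

$$\xi(A,B)=\big(1\{A_1\le z_1\}-a\big)\big(1\{B_2>z_2\}-c\big)-1\{A\le z<B\}.$$

Since $F_\gamma$ has marginals $\mu$ and $\nu$,

$$\int\xi\,dF_\gamma=F_\gamma(A_1\le z_1,B_2>z_2)-F_\gamma(A\le z<B)-ac.\tag{A.8}$$

We show that each part of $F_\gamma$ makes a nonpositive contribution.

Under $F_H$ we have $B_2=A_2$, and the last indicator in $\xi$ vanishes. By (A.3) and (A.4),

$$\int\xi\,d\bar F_H=\int(1_W-a)(1_N-c)\,d\bar\mu_H\le\big(\bar\mu_H(W)-a\big)\big(\bar\mu_H(N)-c\big)\le0.$$

Under $F_V$ we have $A_1=B_1$. By (A.3) and (A.5),

$$\int\xi\,d\bar F_V=\int(1_W-a)(1_N-c)\,d\bar\nu_V\le\big(\bar\nu_V(W)-a\big)\big(\bar\nu_V(N)-c\big)\le0.$$

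Under $\bar F_I$, the vectors $A$ and $B$ are independent. By (A.3) and (A.7),

$$\begin{aligned}\int\xi\,d\bar F_I&=(a'-a)(c'-c)-\bar\mu_I(W\cap N^c)\,\bar\nu_I(W^c\cap N)\\&\le(a'-a)(c'-c)-a'(1-c)(1-a)c'.\end{aligned}$$

This is nonpositive, because (A.6) gives $0\le a'-a\le a'(1-a)$ and $0\le c'-c\le c'(1-c)$.

Thus (A.8) is nonpositive for every $z$. The construction is symmetric in the players, so the same holds with their roles exchanged.

**Step 6: The limit.** Let $F'$ be a limit point of $F_\gamma$ as $\gamma\to0$. Since $\delta\to0$, (A.2) shows that $A\le B$ almost surely and that $F'(A<B)\le\kappa$. The marginals and the inequalities of Step 5 pass to the limit, and those inequalities are (A.1). ∎

**Proof of Theorem 3.2.**

(i) Suppose that $\mathfrak q_{F'}\cap\mathfrak q_F\ne\varnothing$. By (2.1), $F'(A>z)=F(A>z)$ and $F'(B\le z)=F(B\le z)$ for all $z\in\mathbb R^2$. The thresholds are finite under $F$, so these identities imply that $A$ has the same law under both models, and likewise $B$. Hence $\Gamma_{F'}=\Gamma_F$. By (3.1), $\pi(F')\ge\Gamma_F(z)$ for every $z$.

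(ii) Take increasing finite grids with dense union in $\mathbb R^2$. Round each threshold up to the next grid value, or to $+\infty$ if there is none. The rounded marginals are strictly positive. Their ratio on a cell is a weighted average of $\nu_j/\mu_j$ over that cell, so it is nondecreasing. The constant of Lemma A.1 is a maximum of values or limits of $\Gamma_F$, and so is at most $\kappa(F)$.

Let $F_k'$ be the models given by the lemma. A subsequence converges weakly on $[-\infty,\infty]^4$ to some $F'$. Under $F'$, the vectors $A$ and $B$ have their original laws. The set $\{A\le B\}$ is closed and $\{A<B\}$ is open. Hence $F'$ is a model with $\pi(F')\le\kappa(F)$.

By Assumption 1(i), the right sides of (A.1) equal $\overline q_F(10|z)$ and $\overline q_F(01|z)$ at grid points. Each threshold is atomless under $F'$. The inequalities therefore pass to the limit at grid points, and they extend by continuity:

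$$\underline q_{F'}(y|z)\le\overline q_F(y|z),\qquad y\in\{10,01\},\ z\in\mathbb R^2.\tag{A.9}$$

Since $s_{F'}=s_F$, (2.2) turns the inequality for $01$ into $\underline q_F(10|z)\le\overline q_{F'}(10|z)$. Together with the inequality for $10$, this shows that

$$q(10|z)=\max\{\underline q_F(10|z),\ \underline q_{F'}(10|z)\}$$

lies in the interval allowed by each model. Complete the definition of $q$ by (2.1). Then $q$ is continuous and belongs to $\mathfrak q_F\cap\mathfrak q_{F'}$. Part (i) now gives $\pi(F')=\kappa(F)$. ∎

### A.3 Proof of Corollary 3.1

Ehrhard (1983) proves that, for a Gaussian measure $P$ and nonempty convex Borel sets $C$ and $C'$,

$$\Phi^{-1}\big(P(\tfrac12C+\tfrac12C')\big)\ge\tfrac12\Phi^{-1}(P(C))+\tfrac12\Phi^{-1}(P(C')).$$

Let $H(z)=\Phi^{-1}(\Phi_\rho(z))$ and $h=H(b/2)$. Applying the inequality to quadrants gives $H(z)+H(b-z)\le2h$. In the probit game, therefore,

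$$\Gamma_F(z)=\Phi_\rho(z)+\Phi_\rho(b-z)-1\le\Phi(H(z))-\Phi(H(z)-2h).$$

The right side is nonpositive if $h\le0$. If $h>0$, it is the normal probability of an interval of length $2h$, which is at most $2\Phi(h)-1=\Gamma_F(b/2)$. Hence $\kappa(F)=[2\Phi_\rho(b/2)-1]_+$.

For logistic shocks, the function

$$\Lambda^{-1}\big(\Lambda(z_1)\Lambda(z_2)\big)=-\ln\big(e^{-z_1}+e^{-z_2}+e^{-z_1-z_2}\big)$$

is concave, and the logistic density is symmetric and unimodal. The same argument applies. Theorem 3.2 now gives (i) and the lower bound in (ii).

For the upper bound, write $\varepsilon=X+\sigma\varepsilon^0$. Here $\varepsilon^0$ is standard bivariate normal with independent coordinates, and $X=\sqrt{|\rho|}\,(\zeta,\operatorname{sign}(\rho)\zeta)$ for an independent standard normal $\zeta$.

Apply Theorem 3.2(ii) to the game with shocks $\sigma\varepsilon^0$, obtaining $F'$ and $q$. By (i) and rescaling, $\pi(F')$ equals the stated upper bound. Now subtract an independent copy of $X$ from both $A$ and $B$ in each of the two models. The first model becomes $F$, and $\pi(F')$ is unchanged. Both new models can generate $E[q(\cdot|z+X)]$. This proves (ii) and the first claim in (iii).

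Finally, when $b_1=b_2=\bar b$,

$$\int_{\mathbb R}\Gamma_F(t,t)\,dt=E\big[\min_jB_j\big]-E\big[\max_jA_j\big]=\bar b-E|\varepsilon_1-\varepsilon_2|.$$

If this is positive, then $\kappa(F)>0$, and Theorem 3.2(i) applies. ∎

### A.4 Size and Power

**Proof of Theorem 3.3.**

(i) In every equilibrium, the event recorded for a market in $\mathcal I_g$ implies $U_i\in E_g$. Hence, under any selection rule,

$$\sum_g\hat p_g-3\le\sum_g\frac1{|\mathcal I_g|}\sum_{i\in\mathcal I_g}1\{U_i\in E_g\}-3.$$

The right side has independent summands, and its mean is $\Gamma_F(z)$ by (3.2). By Hoeffding's inequality, it exceeds its mean by more than $t$ with probability at most $\exp(-2t^2/v)$. Combining this with (3.1) proves the coverage claim. A union bound gives the level of the combined test.

(ii) By continuity, $\Gamma_F(z)>0$ at some rational $z$. For small $\eta>0$ and large $M$, choose the rectangles so that each constrained coordinate is within $\eta$ of the corresponding coordinate of $z$. Also require the rival's shifter to be below $-M$ in groups 1 and 2, and above $M$ in groups 3 and 4.

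In every equilibrium, the recorded events in the four rows of the table are then implied, respectively, by

$$\{A_j\le z_j-\eta,\ A_{-j}>-M\},\qquad\{B_j>z_j+\eta,\ B_{-j}\le M\},$$

$$\{A>z+(\eta,\eta)\},\qquad\{B\le z-(\eta,\eta)\}.$$

Their probabilities tend to $F(E_g)$ as $\eta\to0$ and $M\to\infty$. Fix $\eta$ and $M$ so that the six probabilities sum to at least $3+\Gamma_F(z)/2$.

The statistic $\sum_g\hat p_g-3$ is now bounded below, under every selection rule, by a sum of independent terms with mean at least $\Gamma_F(z)/2$. Every group size diverges almost surely, so $v\to0$. Hoeffding's inequality shows that this component of the combined test has power guarantee tending to one.

(iii) Let $q$ be given by Theorem 3.2(ii). The law $\prod_iq(\cdot|Z_i)$ belongs to $\mathcal P_F^n$ and is also generated by a complete model. A level-$\alpha$ test rejects under it with probability at most $\alpha$. ∎

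**Proof of Proposition 3.1.** By Corollary 3.1, the function $d\mapsto\kappa(F_d)$ vanishes at zero and has a continuous positive derivative on $[0,1]$. This proves the first claim.

The game with effects $(1+d)b^*$ and shocks $N(0,(1+d)^2I)$ is a rescaling of the boundary game. By Theorem 3.2, it mimics a complete model when $10$ is selected with a suitable probability depending on $z$, independently across markets. Apply the same rule under $F_d$.

In both cases, each outcome is the same randomized function of the market's shocks and shifters. The Kullback–Leibler divergence between the two sample laws is therefore at most

$$n\,\mathrm{KL}\big(N(0,I)\,\|\,N(0,(1+d)^2I)\big)=n\big[2\ln(1+d)+(1+d)^{-2}-1\big]\le2nd^2.$$

Here we used $x+e^{-x}-1\le x^2/2$ for $x\ge0$. Pinsker's inequality bounds the total variation distance by $d\sqrt n$, which proves the second claim.

For the last claim, take $z=b/2$, so that $\Gamma_{F_d}(z)=\kappa(F_d)$. Place six equal groups as in the proof of Theorem 3.3(ii). Then $v=36/n$, and the lower bound on $\sum_g\hat p_g-3$ has mean at least $\kappa(F_d)/2$. By Hoeffding's inequality, the test rejects with probability at least $1-\alpha$ if

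$$\kappa(F_d)/2>2\sqrt{18\ln(1/\alpha)/n}.$$

This is the stated condition. ∎

### A.5 Proof of Theorem 4.1

Let $\underline p_j(z)=\Pr(\mathcal R_j(z)=\{1\})$ and $\overline p_j(z)=\Pr(1\in\mathcal R_j(z))$. Each observed action lies between the indicators of these two events, and those indicators are independent across markets. Put $c=c_n(\alpha')$. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha'$,

$$\underline p_j(z)-c/2\le\hat p_j(z)\le\overline p_j(z)+c/2\qquad\text{for all }j\text{ and all corners }z.\tag{A.10}$$

(i) Order the players so that all true arrows point from lower to higher labels. Then $\underline p_j=\overline p_j$, and this probability does not depend on $z_k$ for $k>j$. On the event (A.10) with $\alpha'=\alpha$, no drawn arrow points from a higher to a lower label. The test does not reject.

(ii) Suppose that (A.10) holds and that the test does not reject. It suffices to show that $\omega\le Cc$. Relabel the players so that all drawn arrows point from lower to higher labels, and let

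$$d_j=\sum_{k>j}|\beta_{jk}|.$$

Fix a corner $z$. Define recursively

$$g_i=z_i+\sum_{k<i}\beta_{ik}y_k^0+\varepsilon_i,\qquad y_i^0=1\{g_i\ge0\}.$$

For $j\le J+1$, let $\mathcal E_j$ be the event that $|g_i|\le d_i$ for some $i<j$. A union bound over $i$ and the possible values of $(y_k^0)_{k<i}$ gives

$$\Pr(\mathcal E_j)\le2^J\overline f\sum_{i<j}d_i.\tag{A.11}$$

Outside $\mathcal E_j$, the actions of higher-labeled players cannot change the sign of player $i$'s gain for any $i<j$. By induction, $\mathcal R_i=\{y_i^0\}$ for all $i<j$, at every corner that agrees with $z$ in its first $j-1$ coordinates.

Fix $j\le J$. Let $z^+$ and $z^-$ agree with $z$ in the first $j$ coordinates. For $k>j$, set $(z_k^+,z_k^-)=(h_k,l_k)$ if $\beta_{jk}\ge0$, and reverse the two values otherwise. No drawn arrow leads from such a $k$ to $j$, and $c_n(\alpha)\le c$. Changing one coordinate at a time and using (A.10) gives

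$$\underline p_j(z^+)-\overline p_j(z^-)\le Jc.\tag{A.12}$$

By Assumption 2(i), if entry is a best response for player $k$ to some profile at $l_k$, then it is dominant at $h_k$. Hence $\beta_{jk}y_k^+\ge\beta_{jk}y_k^-$ for all $k>j$, all $y^+\in\mathcal R(z^+)$ and all $y^-\in\mathcal R(z^-)$. It follows that

$$\Delta:=1\{\mathcal R_j(z^+)=\{1\}\}-1\{1\in\mathcal R_j(z^-)\}\ge0\quad\text{outside }\mathcal E_j.$$

Let $\mathcal E'$ be the event on which both of the following hold.

- For each $k>j$, staying out is dominant at $l_k$ and entry is dominant at $h_k$. This confines $\varepsilon_k$ to a subinterval of $[-h_k,-l_k]$ of length at least $\eta$.
- We have $g_j+\sum_{k>j}\min(\beta_{jk},0)<0\le g_j+\sum_{k>j}\max(\beta_{jk},0)$. Given $(\varepsilon_i)_{i<j}$, this confines $\varepsilon_j$ to a subinterval of $[l_j-2h_j,\,h_j-2l_j]$ of length $d_j$.

Every side of the box in Assumption 2(ii) has length at least $\eta$. Fubini's theorem therefore gives $\Pr(\mathcal E')\ge\underline f\eta^{J-1}d_j$.

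On $\mathcal E'\setminus\mathcal E_j$ we have $\Delta=1$, and $\Delta\ge-1$ always. Thus $E\Delta\ge\Pr(\mathcal E')-2\Pr(\mathcal E_j)$. Since $E\Delta$ is the left side of (A.12), it follows from (A.11) that

$$\underline f\eta^{J-1}d_j\le Jc+2^{J+1}\overline f\sum_{i<j}d_i.$$

Induction on $j$ gives $\sum_jd_j\le C'c$, where $C'$ depends only on $(J,\eta,\underline f,\overline f)$.

Outside $\mathcal E_{J+1}$, the set $\mathcal R(z)$ is a singleton. The corner $z$ was arbitrary, so (A.11) yields $\omega\le2^J\overline fC'c$. Take $C=2^J\overline fC'$.

(iii) Suppose that $z_2\in[l,h]$ with $h-l\le|\beta_{21}|$, and let $\chi=1\{l+\varepsilon_2\ge0\}$. Define

$$Y_1=1\{z_1+\beta_{12}\chi+\varepsilon_1\ge0\},\qquad Y_2=1\{z_2+\beta_{21}Y_1+\varepsilon_2\ge0\}.$$

These are the outcomes of an acyclic model with shocks $(\varepsilon_1+\beta_{12}\chi,\ \varepsilon_2)$. We check that they are also equilibria of the original game. Player 2 best responds by construction, and player 1 does so if $Y_2=\chi$. Two cases remain.

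- Suppose that $\chi=1$ and $Y_2=0$. Since $z_2+\varepsilon_2\ge0$, we must have $Y_1=1$. Then $z_1+\beta_{12}+\varepsilon_1\ge0$, so entry is dominant for player 1.
- Suppose that $\chi=0$ and $Y_2=1$. Since $z_2+\beta_{21}+\varepsilon_2\le l+\varepsilon_2<0$, we must have $Y_1=0$. Then $z_1+\varepsilon_1<0$, so staying out is dominant for player 1.

Under this selection, the sample has the law of an acyclic model. Any test with property (i) rejects with probability at most $\alpha$. ∎
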